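# How Good Must An Advisor Be? A Sharp Threshold For Multi-Agent Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary Nash equilibria of general-sum stochastic games are hard to compute, and a common proposal in multi-agent reinforcement learning (MARL) is to let an imperfect *advisor* guide the learner. We ask how good the advisor must be before the problem becomes tractable. Our advisor knows an exact equilibrium but is blind at each state independently with probability $\eta$. For games whose transition graph has in-degree and out-degree at most $d$, we prove that advice about **values** has a sharp computational threshold at $\eta=1/d^2$. Below it, equilibria of any constant accuracy can be learned in polynomial time. Above it, this is impossible even if the game is known and the advisor also reveals its actions, assuming that PPAD and random subset sum over a fixed finite field are hard. Hardness of PPAD alone locates the threshold up to a constant factor. Advice about **actions** has no positive threshold. For every $\eta>0$, finding an equilibrium of some constant accuracy remains PPAD-hard with two agents, two actions and $d=2$. The best accuracy that such advice makes efficiently reachable is $\eta^{\Theta(1)}$.

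## 1 Introduction

Multi-agent reinforcement learning (MARL) faces an obstacle that single-agent learning does not. Even when a general-sum stochastic game is completely known, finding an approximate stationary Nash equilibrium is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). More data cannot remove this obstacle. Outside knowledge might, since a learner who is handed an equilibrium has nothing left to compute.

Subramanian et al. (2022) proposed a framework for using such knowledge. In their setting, agents consult an *advisor* that recommends actions, and that may be excellent in some states and poor or unavailable in others. They give one $Q$-learning algorithm for learning with an advisor and another for evaluating it. Their guarantee of convergence to a Nash equilibrium is asymptotic, requires a global optimum or saddle point in every stage game, and does not depend on the quality of the advisor. It therefore leaves open when an imperfect advisor makes equilibrium learning efficient. We answer this question for advisors whose gaps are scattered at random.

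### 1.1 Motivational Examples

**Motivational Example 1:** Subramanian et al. (2022) point out that the models used in wildfire response fail under certain conditions. Suppose optimistically that an advisor is exactly right wherever it applies and says so when it does not. One would like to know how much of the state space it must cover for a learner to fill in the rest.

**Motivational Example 2:** A trained actor-critic system is reused as an advisor, and its owner can release the policy or the value estimates. The policy looks more useful, since a policy is what the learner wants. In the worst case, our results give the opposite ranking.

### 1.2 Related Work

*Equilibrium learning* by $Q$-learning in general-sum games goes back to Hu and Wellman (2003), whose stage-game assumption is inherited by advisor $Q$-learning. Without such assumptions, constant-accuracy stationary equilibria are PPAD-hard, already for two agents (Daskalakis et al., 2023). Farina et al. (2026) extend hardness to coarse correlated equilibria with a single controller. These lower bounds give the algorithm no information about a solution.

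*Multi-agent imitation learning* starts from demonstrations of an equilibrium. Tang et al. (2024) and Bergerault et al. (2026) show that faithful imitation can remain highly exploitable. The latter also prove that computing the best Nash gap compatible with a given imitation error is PPAD-hard. In our problem the learner may use both the game and the advice in any way, and may output any equilibrium.

*Algorithms with predictions* use the same model of a randomly revealed solution (Cohen-Addad et al., 2024; Ghoshal et al., 2025). The closest work is by Attias et al. (2025). They speed up exponential-time algorithms for $k$-SAT and, under the exponential time hypothesis, rule out polynomial time when the revealed fraction is small enough. We know of no earlier exact threshold for polynomial time in this model. Our result has the form of the threshold of Weitz (2006) and Sly (2010) for counting, in which a phase transition on a tree marks the limit of efficient computation.

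*Leakage-resilient cryptography* supplies several of our tools (Ishai et al., 2003; Ajtai, 2011). Lemma 6 adapts the recursive masking of Ananth et al. (2018) to systems of equations. Hiding a sum with random flows on a graph is due to Chaum (1988), sharing products between pairs of parties to Goldreich et al. (1987), and reducing noisy observations to erasures to Duc et al. (2014). Lemma 3 is an analogue for games of the "OR" construction of Feige et al. (1990).

### 1.3 Our Approach

An equilibrium value at a state summarizes everything that happens after that state. Revealed values therefore cut the Bellman conditions into separate pieces. Each state enters $d+1$ conditions and each condition involves $d+1$ states, so the blind states interact through a branching process of mean at most $\eta d^2$. When $\eta d^2<1$, the pieces are small enough to solve by enumeration.

The main work is to show that no algorithm does better. A hard game is not enough, because the reduction must also produce nearly all of an equilibrium without knowing a solution. We construct games whose advice can be simulated as soon as the blind states percolate. To reach the exact threshold, the game must check its own consistency without using any extra transitions.

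Our contributions are: 1) the exact threshold $1/d^2$ for advice about values, 2) PPAD-hardness for advice about actions at every positive blindness rate, and 3) polynomial-time algorithms for advisors that lie instead of abstaining.

## 2 Background

**Definition 1.** A *stochastic game* has $N$ states, $n$ agents, a finite action set for each agent at each state, rewards $r^j(s,\boldsymbol a)\in[-1,1]$, transition probabilities $P(t\mid s,\boldsymbol a)$, and a rational discount factor $\beta\in(0,1)$. Play ends with probability $1-\sum_tP(t\mid s,\boldsymbol a)\ge0$.

A *policy* $\pi$ gives each agent an independent mixed action at each state. We write $v^j(s,\pi)$ for the expected discounted return of agent $j$ from $s$, and $v(s,\pi)$ for the vector of these values.

**Definition 2.** A policy is an *$\epsilon$-equilibrium* if no agent can gain more than $\epsilon$ from any starting state by deviating alone. An *equilibrium* is a $0$-equilibrium.

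Equilibria always exist (Fink, 1964). The *advantage* of an action $a'$ over $a$ at $s$ is the difference between the agent's expected returns from playing them once and then following $\pi$. A policy in which no action has positive advantage over an action in use is an equilibrium. In an $\epsilon$-equilibrium, shifting probability from $a$ to $a'$ at the first step shows that

$$\pi^j(a\mid s)\cdot(\text{advantage of }a'\text{ over }a)\le\epsilon.\tag{1}$$

**Definition 3.** The *transition graph* has an arc $s\to t$ if $t\ne s$ and $P(t\mid s,\boldsymbol a)>0$ for some $\boldsymbol a$. A game has *degree $d$* if all in-degrees and out-degrees are at most $d$. The class $\mathcal G(d,n,m,\beta)$ contains the games of degree $d$ with at most $n$ agents, at most $m$ actions per agent, and discount factor $\beta$.

**Definition 4.** A *system* has variables over a finite alphabet $\Sigma$, a nonempty *list* of allowed symbols for each variable, and a set of constraints. It has *degree $d$* if each constraint involves at most $d+1$ variables and each variable lies in at most $d+1$ constraints. Two variables are *adjacent* if they share a constraint. Connected sets and components refer to this adjacency.

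**Definition 5.** A *Pure-Circuit* instance is a possibly cyclic circuit in which each node is the output of exactly one gate and the input of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- A NOT gate negates a Boolean input.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is Boolean, and both equal the input if the input is Boolean.

A solution always exists, and finding one is PPAD-complete (Deligkas et al., 2022, Corollary 2.3). When we say that an object *yields* a solution, we mean by a polynomial-time computation.

## 3 Learning From Incomplete Advisors

Call a set *$\eta$-random* if it contains each element independently with probability $\eta$.

**Definition 6.** Fix a game and an equilibrium $\pi_*$, and then draw an $\eta$-random set $B$ of *blind* states. At every $s\notin B$, an *$\eta$-actor* reveals $\pi_*(s)$, an *$\eta$-critic* reveals $v(s,\pi_*)$, and an *$\eta$-actor-critic* reveals both. On $B$ the advisor abstains. An *unreliable* advisor instead gives arbitrary answers on $B$, chosen with knowledge of $B$, and does not disclose $B$.

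The set $B$ is drawn once, so asking again does not help.

**Definition 7.** A pair $(\mathcal G,\epsilon)$ is *solvable* with a given kind of advisor if some randomized polynomial-time algorithm, given the game and the advice, outputs an $\epsilon$-equilibrium with probability at least $2/3$. This must hold for every game in $\mathcal G$ and every equilibrium $\pi_*$.

The parameters $d,n,m,\beta,\epsilon,\eta$ are constants on which the algorithm may depend, and we take $\epsilon\le1$. Since the algorithm is given the game, our lower bounds also apply to every method that learns by interaction.

### 3.1 Completion Of A Critic's Advice

Put $\delta=\epsilon(1-\beta)/10$. Let $\Sigma$ be the set of vectors in $(\delta\mathbb Z)^n$ with entries of absolute value at most $2/(1-\beta)$. For a map $U$ from states to $\Sigma$ and a mixed action profile $\sigma$, let

$$Q_U^j(s,\sigma)=r^j(s,\sigma)+\beta\sum_tP(t\mid s,\sigma)U^j(t).$$

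Let $\hat Q_U$ be the same expression for an estimated model that has no additional arcs and satisfies $|\hat Q_U-Q_U|\le\delta$ everywhere. Fix a grid of mixed actions of constant size, fine enough that rounding to it changes every $Q_U^j(s,\sigma)$ by at most $\delta$.

The *Bellman system* has a variable $U(s)\in\Sigma$ and a constraint for each state $s$. The constraint requires a grid profile $\sigma$, called its *witness*, such that

$$\hat Q_U^j(s,\sigma)\ge U^j(s)-4\delta,\qquad \hat Q_U^j(s,(a^j,\sigma^{-j}))\le U^j(s)+4\delta\qquad\text{for all }j,a^j.\tag{2}$$

It involves only $s$ and its successors, so the system has degree $d$.

> **Algorithm 1: Advice Completion**
> 1. At each $s\notin B$, set $U(s)$ to the advised value rounded to $\Sigma$.
> 2. For each component of $B$, find by enumeration values that satisfy all constraints meeting that component.
> 3. If all constraints hold, output their witnesses as the policy. Otherwise report failure.

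### 3.2 Repair Of Unreliable Advice

The second algorithm applies to any system with $N$ variables, unrestricted lists, and constraints $C_1,C_2,\dots$. It receives an advised assignment $u_0$.

> **Algorithm 2: Advice Repair**
> 1. Set $\Lambda=\lceil\log_2(20N)\rceil$.
> 2. For $i=1,2,\dots$, consider the assignments that satisfy $C_1,\dots,C_i$ and agree with $u_{i-1}$ outside some connected set of fewer than $\Lambda$ variables. Let $u_i$ be one that is closest to $u_0$ in Hamming distance. If there is none, report failure.
> 3. Output the last assignment.

## 4 Theoretical Results

We prove three theorems. The lemmas are stated where they are needed and proved in Appendix A. The algorithmic results are unconditional. The lower bounds use the following assumptions.

**Assumption 1.** Some problem in PPAD has no randomized polynomial-time algorithm.

**Assumption 2.** There is a prime $q$ such that the following holds for every integer $C\ge1$. Given uniformly random $A\in\mathbb F_q^{\ell\times C\ell}$ and $y\in\mathbb F_q^\ell$, every polynomial-size circuit family finds $x\in\{0,1\}^{C\ell}$ with $Ax=y$ with probability $o(1)$.

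Assumption 2 is the fixed-modulus form of the short integer solution assumption. For $q=3$ it concerns large-weight syndrome decoding (Bricout et al., 2019). For the homogeneous problem, the polynomial-time algorithms of Kothari et al. (2025) need about $\ell^2/3$ columns when $q=3$, and about $\ell^{q/2}$ columns for larger $q$.

### 4.1 The Sharp Threshold

**Theorem 1.** *Fix $d\ge2$ and $\beta$.*

*(a) If $\eta<1/d^2$, then for all $n,m$ and $\epsilon>0$, the pair $(\mathcal G(d,n,m,\beta),\epsilon)$ is solvable with an $\eta$-critic. It suffices to access the game through $O(N\log N)$ samples from a generative model.*

*(b) Under Assumptions 1 and 2, there are $n,m$ and $\epsilon>0$ such that, for every $\eta>1/d^2$, the pair $(\mathcal G(d,n,m,\beta),\epsilon)$ is not solvable with an $\eta$-actor-critic.*

The constants in (b) do not depend on $\eta$. One fixed problem thus passes from tractable to intractable as $\eta$ crosses $1/d^2$. For $d=2$, the critical coverage is three quarters of the states.

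In all lower bounds we may replace $\eta$ by a smaller rational number, because a learner can discard advice at random.

**Proof of (a).** We use two lemmas.

**Lemma 1.** *The rounded values of any equilibrium solve the Bellman system. The witnesses of any solution form an $\epsilon$-equilibrium.*

**Lemma 2.** *Let $B$ be an $\eta$-random set of variables in a system of degree $d$ with $N$ variables. If $\eta d^2<1$, then with probability at least $0.9$ all components of $B$ have size $O(\log N)$.*

Each transition distribution has at most $d+2$ outcomes. By Hoeffding's inequality, $O(\log N)$ samples per state and joint action give the required estimated model with probability at least $0.9$. Each constraint meets at most one component of $B$. By Lemma 1, the constraints meeting no component already hold, and every search in Algorithm 1 succeeds. By Lemma 2, each search takes time $|\Sigma|^{O(\log N)}=N^{O(1)}$. The output is an $\epsilon$-equilibrium by Lemma 1. ∎

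**Proof of (b).** We build a game in two parts. The first checks whether play encodes a solution of a system. If it does not, an alarm switches on the second part, which encodes a Pure-Circuit instance. Every approximate equilibrium then solves one of the two problems.

**Definition 8.** A *monitor* is a game with at least two agents and a state $o$ that no transition enters. At each state, either all rewards are zero or every joint action ends play with probability at least $1/2$. A policy *raises the alarm* if $v^1(o,\pi)\ge0.6$, and is *silent* if $v^1(o,\pi)\le0.4$.

**Lemma 3.** *Let $\Gamma$ be a monitor of degree $d\ge2$ and $\varphi$ a Pure-Circuit instance. In polynomial time one can add states, with at most two actions per agent and unreachable from $\Gamma$, to form a game $\Gamma\oplus\varphi$ of degree $d$ such that:*

1. *If $\epsilon\le\beta/200000$, every $\epsilon$-equilibrium that raises the alarm yields a solution of $\varphi$.*
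2. *Every silent equilibrium $\pi$ of $\Gamma$ extends to an equilibrium of $\Gamma\oplus\varphi$. The new actions are computable in polynomial time from $\varphi$, and the new values from $\varphi$ and $v(o,\pi)$.*

**Lemma 4.** *For every $d\ge2$, $\beta$ and alphabet $\Sigma$ there are $n,m$ and $\epsilon>0$ with the following property. Take a connected system of degree $d$ over $\Sigma$ in which every constraint has at least two variables and some variable lies in at most $d$ constraints. In polynomial time one can build a monitor in $\mathcal G(d,n,m,\beta)$, with a distinct state for each variable, such that:*

1. *Every $\epsilon$-equilibrium that does not raise the alarm yields a solution of the system.*
2. *Every solution $w$ gives a silent equilibrium. At the state of a variable $u$, its actions and values are efficiently computable from $w_u$. At the other states they are known and independent of $w$.*

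The system will be assembled from random *cells*. A cell has $M$ variables and $M$ constraint nodes, joined by $d+1$ independent uniform perfect matchings, conditioned on the first two forming a Hamilton cycle. Three fixed disjoint groups of $\lfloor\alpha M\rfloor$ variables are called *ports*. At each port, we delete the edge of the last matching.

**Lemma 5.** *If $\eta d^2>1$, there are $\alpha,\zeta>0$ such that the following holds with probability $1-e^{-\Omega(M)}$ over a cell and an $\eta$-random set $B$ of its variables. Some component of $B$ contains at least $\zeta M$ ports of each group.*

Choose such a component uniformly at random and call it the *core* of the cell. Put $C=\lceil4\log_2(q)/\zeta\rceil$, $L=C\ell$ and $M=\ell$. Let $A\in\mathbb F_q^{\ell\times L}$ and $y\in\mathbb F_q^\ell$.

*Step 1: the system.* Write $Ax=y$ as a connected network whose wires carry field elements. Input node $j$ puts $x_j$ on a wire. A chain of copy nodes passes $x_j$ down column $j$. A chain of adder nodes accumulates $A_{ij}x_j$ along row $i$, and a final node compares the sum with $y_i$. Each node has at most three wires and imposes at most two affine equations. The underlying graph does not depend on $(A,y)$.

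Replace each node by an independent cell, and give each of its wires a different port group. For each wire and each index $i$, join the $i$-th ports at its two ends by a new constraint node, called a *bridge*. In the cell of input node $j$, call the first port of an unused group the *holder* of $x_j$.

We use the following unknowns in $\mathbb F_q$.

- The input $x_j$ is held by its holder.
- Each bridge has a *share*, held by both of its ports.
- In each cell, there is a *flow* from $u$ to $u'$ for each equation of the network node, each constraint node of the cell, and each pair $u<u'$ of variables at that constraint node. It is held by $u$ and $u'$.

The symbol of a variable is the tuple of unknowns that it holds. It has at most $2d(d+1)+1$ entries, so the alphabet depends only on $d$ and $q$. Each constraint node requires its variables to agree on its flows or its share.

The list of a holder requires $x_j\in\{0,1\}$. In addition, for each equation $\sum_ec_ez_e=c_0$ of a network node, the list of each variable $u$ in its cell requires

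$$\text{net outflow at }u=\sum_ec_ez_e(u)-c_0\cdot\mathbf 1[u\text{ is the first variable of the cell}].\tag{3}$$

Here $e$ ranges over the wires and input of the node, and $z_e(u)$ is the share of $e$ held by $u$, or zero if there is none. An input is its own only share. This system satisfies the hypotheses of Lemma 4, since a holder lies in at most $d$ constraints.

Give each wire the sum of its shares. Summing (3) over a cell gives the equation of its node. Hence every solution of the system yields $x\in\{0,1\}^L$ with $Ax=y$.

For any $x\in\mathbb F_q^L$ with $Ax=y$, Boolean or not, let $W_x$ be the affine space of vectors of unknowns that have input $x$ and satisfy (3). It is nonempty, because on a connected graph every demand that sums to zero is the net outflow of some flow.

*Step 2: what the blind set hides.* Let $B$ be $\eta$-random, and let $J$ be the set of inputs whose holders lie in their cores. Call the outcome *good* if every cell has a core, every wire has a bridge with both ports in cores, and $|J|\ge\zeta L/2$.

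The outcome is good with probability $1-o(1)$. Indeed, there are $O(\ell^2)$ independent cells, so by Lemma 5 they all have cores with high probability. Condition on this. By symmetry, the core ports of a group form a uniformly random subset of their size. A wire therefore fails with probability at most $(1-\zeta)^{\zeta M}$. Each input lies in $J$ independently with probability at least $\zeta$, and Chernoff's bound applies.

Fix a good outcome. Suppose that $Ax=Ax'=y$ and that $x,x'$ agree outside $J$. Define a vector $\Delta$ of unknowns as follows. Put $x'-x$ on the holders. For each wire, put the difference between its values under $x'$ and $x$ on one bridge with both ports in cores. For each cell and equation, the resulting change in the right side of (3) is supported on the core and sums to zero. Route it by a flow inside the core. All other entries of $\Delta$ are zero.

Then $W_{x'}=W_x+\Delta$, and $\Delta$ changes only unknowns held exclusively by blind variables. Consequently:

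> $(\ast)$ Uniform elements of $W_x$ and of $W_{x'}$ induce the same distribution on the symbols outside $B$.

*Step 3: simulating the advice.* Let $\varphi$ be a Pure-Circuit instance of length $\ell$, and let $\Gamma$ be the monitor of our system. Take $n,m,\epsilon$ from Lemma 4, and decrease $\epsilon$ if Lemma 3 requires it. These constants do not depend on $\eta$. Suppose that a learner as in Definition 7 exists.

In the *real experiment*, draw the cells, $A$ and $x\in\{0,1\}^L$ at random, and set $y=Ax$. Draw $w$ uniformly from $W_x$, and let $\pi_*$ be the equilibrium of $\Gamma\oplus\varphi$ that Lemmas 3 and 4 assign to $w$. The blind set is independent of these choices, so the learner succeeds with probability at least $2/3$.

Given the cells, the blind set and the cores of a good outcome, the advice can be sampled from $(A,x_{J^c},y)$ alone. By Gaussian elimination, extend $x_{J^c}$ to any $x'\in\mathbb F_q^L$ with $Ax'=y$, and sample from $W_{x'}$. By $(\ast)$, the visible symbols have the right distribution. By Lemmas 3 and 4, they determine the advice.

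The set $J$ is independent of $(A,x)$. The maps $x_J\mapsto A_Jx_J$ form a universal hash family. By the leftover hash lemma (Impagliazzo et al., 1989), the total variation distance of $(A,x_{J^c},y)$ from uniform is at most

$$\tfrac12\sqrt{q^\ell2^{-|J|}}\le q^{-\ell/2}.$$

Now take a uniform challenge $(A,y)$. Draw the cells, the blind set, the cores and uniform bits $x_{J^c}$, sample the advice as above, and run the learner. Abort if the outcome is not good or no $x'$ exists. This takes polynomial time and gives an $\epsilon$-equilibrium of $\Gamma\oplus\varphi$ with probability at least $2/3-o(1)$, uniformly in $\varphi$.

*Step 4: conclusion.* If this policy raises the alarm, it yields a solution of $\varphi$. Otherwise its restriction to $\Gamma$, which is an $\epsilon$-equilibrium, yields a Boolean solution of $Ax=y$. For every sufficiently long $\varphi$, one of these two events has probability at least $0.3$. If the second does for infinitely many $\varphi$, then hardwiring these instances contradicts Assumption 2. Otherwise the first does for all but finitely many $\varphi$, which contradicts Assumption 1. ∎

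### 4.2 Lower Bounds From PPAD Alone

The next theorem treats advisors that only recommend actions. It also shows that Assumption 2 is needed only for the constant in the threshold.

**Theorem 2.** *Fix $\beta$ and suppose that Assumption 1 holds.*

*(a) There is $C_1=C_1(\beta)$ such that, for every $\eta\in(0,1/2]$, the pair $(\mathcal G(2,2,2,\beta),\eta^{C_1})$ is not solvable with an $\eta$-actor.*

*(b) There is an absolute constant $C_0$ such that the conclusion of Theorem 1(b) holds for all $\eta\in[C_0/d^2,1]$.*

Both parts are proved by randomized reductions from Pure-Circuit in which the advisor's equilibrium is deterministic.

**Proof.** Call a set of equations over $\mathbb F_2$ *simple* if each equation is nonconstant, multilinear, of degree at most two and in at most four variables, and each variable occurs in between one and three equations. Put $p_0=10^{-7}$.

**Lemma 6.** *From a Pure-Circuit instance $\varphi$ one can compute in polynomial time a simple set of equations $\Psi$, every solution of which yields a solution of $\varphi$. There are also a random solution $w$ of $\Psi$ and a polynomial-time simulator with the following property. Expose each equation independently, and independently of $w$, with probability at most $p_0$. With probability at least $0.99$ over the exposed set $E$, the simulator's output on $(\varphi,E)$ has exactly the distribution of $w$ restricted to the variables of $E$.*

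*Part (a).* Let $k$ be odd. We represent a bit $b$ by a block of $k$ bits with $(k-1)/2+b$ ones. A game can add up a block through its transitions, so no single action needs to disclose $b$.

**Lemma 7.** *From a simple set of equations $\Psi$ and an odd $k\ge3$ one can build, in time polynomial in $k$ and $|\Psi|$, a monitor in $\mathcal G(2,2,2,\beta)$ with a block of $k$ states for each variable, such that:*

1. *For some $\epsilon\ge k^{-O_\beta(1)}$, every $\epsilon$-equilibrium that does not raise the alarm yields a solution of $\Psi$.*
2. *Every block representation of a solution gives a silent equilibrium. At each block state both agents play the corresponding bit. All other actions are known and fixed.*

**Lemma 8.** *Let $\eta\le1/2$. Let $\nu_b$ be the distribution of a uniformly random block representing $b$, with an $\eta$-random set of positions erased. The total variation distance between $\nu_0$ and $\nu_1$ is $O(1/\sqrt{\eta k})$.*

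Choose $k=O(1/\eta)$ so that this distance $\tau$ is at most $p_0/4$. Let $\Gamma$ be the monitor of Lemma 7. For large $C_1$, the accuracy $\eta^{C_1}$ meets the requirements of Lemmas 3 and 7. Every $\eta^{C_1}$-equilibrium of $\Gamma\oplus\varphi$ then yields a solution of $\varphi$, whether or not it raises the alarm.

Let $\pi_*$ come from independent uniform block representations of the random solution $w$. It remains to simulate the advice. Write $\nu_b=(1-\tau)\nu+\tau\nu_b'$, where $\nu$ does not depend on $b$. These are fixed finite distributions.

Mark each variable independently with probability $\tau$. Assign each variable to one equation containing it, and expose an equation if one of its assigned variables is marked. Exposures are independent and have probability at most $4\tau\le p_0$. Lemma 6 supplies the value $b$ of each marked variable, and we sample the advice on its block from $\nu_b'$. For an unmarked variable we sample from $\nu$. The advice at all other states is known.

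The result is within distance $0.01$ of real advice. A learner would therefore solve $\varphi$ with probability at least $0.65$.

*Part (b).* Taking $C_0\ge1600$, we may assume $d\ge40$. We turn $\Psi$ into a system of degree $d$. Each variable $x$ of $\Psi$ gets a *committee* of system variables, consisting of $3\lfloor d/40\rfloor$ groups of $\lfloor d/2\rfloor$ members. Each member $u$ holds a share $z_u\in\mathbb F_2$, and $x$ is the sum of these shares.

For an equation $F=0$, let $U_F$ be the union of its committees. For distinct $u,u'\in U_F$, member $u$ also holds a bit $f^F_{uu'}$. We impose two kinds of conditions.

- *Pair condition.* The sum $f^F_{uu'}+f^F_{u'u}$ equals $z_uz_{u'}$ if the product of the variables of $u$ and $u'$ is a quadratic monomial of $F$. Otherwise it equals $0$.
- *List condition.* The sum $\sum_{u'}f^F_{uu'}$ equals $z_u$ if the variable of $u$ is a linear monomial of $F$, and $0$ otherwise. For the first member of $U_F$, add the constant term of $F$ to the right side.

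Summing the list conditions gives $F=0$, so solutions of the system yield solutions of $\Psi$.

For each $F$ and each two groups in $U_F$, one constraint enforces all pair conditions within their union. It has at most $d$ variables. Each member lies in at most $36\lfloor d/40\rfloor\le d-4$ constraints. Add vacuous binary constraints along a path to make the system connected. The alphabet depends only on $d$, and Lemma 4 applies.

Given shares that satisfy $F$, the admissible $f^F$ form a nonempty coset of a fixed linear space. To see that it is nonempty, first meet the pair conditions. An even number of list conditions then fail, and they can be repaired two at a time by flipping both $f^F_{uu'}$ and $f^F_{u'u}$.

Suppose that two share vectors satisfy $F$ and differ only at blind members. Starting from a solution for one, repair each changed pair condition at a blind end, and then repair the list conditions on pairs of blind members. This gives a solution for the other without changing a visible bit. So for uniform $f^F$, the distribution of its visible bits depends only on the visible shares.

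Let $\pi_*$ come from the random solution $w$, uniform shares of its variables, and independent uniform admissible $f^F$. Allot a different third of the committee of $x$ to each equation containing $x$. Expose an equation if one of its allotted thirds has no blind member. Exposures are independent and have probability at most

$$4(1-\eta)^{\lfloor d/40\rfloor\lfloor d/2\rfloor}\le p_0$$

when $C_0$ is large.

For the variables of exposed equations, obtain values from Lemma 6 and sample all shares. Every other committee has a blind member, so its visible shares are uniform. For exposed $F$, sample $f^F$ as in the real distribution. For unexposed $F$, every committee in $U_F$ has a blind member. Complete the visible shares in any way that satisfies $F$, and sample $f^F$ for that completion.

This simulates the advice within distance $0.01$. By Lemmas 3 and 4, a learner would again solve $\varphi$ with probability at least $0.65$. ∎

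### 4.3 Unreliable Advisors

Our lower bounds also hold for unreliable advisors, since abstentions can be replaced by a default answer. The last theorem gives algorithms for them.

**Theorem 3.** *Fix $d\ge2$, $n,m,\beta$ and $\epsilon\le1/2$. The pair $(\mathcal G(d,n,m,\beta),\epsilon)$ is solvable*

*(a) with an unreliable $\eta$-critic if $\eta\le(4e\,d(d+1))^{-3}$;*

*(b) with an unreliable $\eta$-actor if $\eta\le\epsilon^{C_2}$, where $C_2=C_2(d,\beta)$.*

For $n,m\ge2$ and small $\eta$, Theorems 2(a) and 3(b) place the best accuracy reachable with an $\eta$-actor between $\eta^{C_1}$ and $\eta^{1/C_2}$.

**Proof.** We use the following guarantee for Algorithm 2.

**Lemma 9.** *Consider a system over a fixed alphabet in which each variable is adjacent to at most $D$ others, for a constant $D\ge1$. Let $B$ be $\eta$-random with $\eta\le(4eD)^{-3}$. With probability at least $0.9$, Algorithm 2 finds a solution in polynomial time from every $u_0$ that agrees with some solution outside $B$.*

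For (a), apply Lemma 9 to the Bellman system with $D=d(d+1)$, and then apply Lemma 1.

For (b), let $R$ be the least integer with $\beta^R/(1-\beta)\le\epsilon/8$. The variables are the profiles $\pi(s)$, restricted to a finite grid. The constraint at $s$ says that no agent can gain more than $\epsilon/2$ in the $R$-step game starting at $s$. It can be checked by backward induction.

Truncation changes any gain by at most $\epsilon/4$. Thus the rounding of $\pi_*$ to a sufficiently fine grid is a solution, and every solution is an $\epsilon$-equilibrium. The constraint at $s$ involves only states within $R$ steps of $s$. Hence $D\le(d+1)^{2R}=\epsilon^{-O(1)}$, and Lemma 9 applies. ∎

## 5 Conclusion

We have determined how much of an equilibrium a critic must reveal to make equilibrium learning tractable in games of degree $d$. The critical blindness rate is $1/d^2$, and also revealing the actions does not move it. An advisor that only recommends actions leaves the problem hard at every positive blindness rate. This suggests that the evaluation of an advisor should take into account what it can communicate, in addition to how well it plays.

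These are worst-case results. The hard games have many equilibria, and the advisor's equilibrium is chosen to be uninformative. The number of agents in Theorem 1(b) is a large constant, and the critic reveals state values rather than a full $Q$-table. We do not know whether Assumption 2 can be removed between $1/d^2$ and $C_0/d^2$. The behaviour at $\eta=1/d^2$, the exact threshold for unreliable critics, and the exact exponent for actors also remain open.

## Appendix A. Proofs Of The Lemmas

**Proof of Lemma 1.** Let $U$ be the rounded equilibrium values and $\sigma$ the rounding of $\pi_*(s)$. The exact Bellman conditions of $\pi_*$ incur four errors of at most $\delta$. They come from rounding the value at $s$, rounding the successor values, rounding the profile, and estimating the model. This gives (2).

Conversely, (2) holds for the true model with $5\delta$ in place of $4\delta$. Let $\pi$ be the policy of witnesses. Iterating the first inequality gives $v^j(s,\pi)\ge U^j(s)-5\delta/(1-\beta)$. Iterating the second bounds the return of every deviation by $U^j(s)+5\delta/(1-\beta)$. The difference is at most $\epsilon$. ∎

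**Proof of Lemma 2.** Explore the component of a blind variable. To process a discovered variable, scan its unscanned constraints and test their untested variables for blindness. Every variable after the first has at most $d$ unscanned constraints. Processing $t$ variables therefore takes at most $td^2+d$ tests. If the component has more than $t$ variables, at least $t$ of these tests succeed. For large $t$ this has probability at most

$$\Pr[\mathrm{Bin}(td^2+d,\eta)\ge t]\le e^{-\Omega(t)}.$$

Take a union bound over the starting variable. ∎

**Proof of Lemma 3.** Put $\kappa=1/200$. A *gate* is a state with one or two input states and a threshold $\theta\in[0,1]$. One of agents 1 and 2, its *controller*, chooses a bit. The other of these two agents receives that bit as its reward, and any further agents receive zero.

One action *reads*. It pays the controller zero, and with probability $\kappa$ moves to a uniformly random input. Otherwise play ends. The other action pays the controller $\beta\kappa\theta$ and ends play. The gate is *increasing* if action 1 reads and *decreasing* if action 0 reads. If $\bar v$ is the controller's mean value at the inputs, the advantage of reading is $\beta\kappa(\bar v-\theta)$.

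In a monitor with added gates, the largest absolute value $V$ satisfies $V\le\max(\beta V,1+V/2)$, so $V\le2$. The non-controller's value at a gate is therefore within $0.01$ of the probability of action 1. Call the gate *on* if this probability is at least $0.99$, and *off* if it is at most $0.01$.

By (1), if $\epsilon\le\beta\kappa/1000$ and $|\bar v-\theta|\ge0.1$, the worse action has probability at most $0.01$. When the inputs are gates controlled by the other agent, we obtain the following operations on the values on and off.

| Operation | COPY | OR | AND | NOT | NOR |
|---|---|---|---|---|---|
| Direction | increasing | increasing | increasing | decreasing | decreasing |
| Threshold | 1/2 | 1/4 | 3/4 | 1/2 | 1/4 |

One on input determines OR and NOR, and one off input determines AND, whatever the other input is. For PURIFY, use two increasing gates on the same input, with thresholds $1/3$ and $2/3$. Both copy an on or off input. Every $\bar v$ is at distance at least $1/6$ from one of the thresholds, so at least one of the two gates is on or off.

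Attach to $o$ a chain of COPY gates with alternating controllers, starting with agent 1. Make it long enough to contain a separate gate $z_u$ of agent 1 for each node $u$ of $\varphi$. For each $u$, add a gate $g_u$ of agent 1 and a gate $h_u=\mathrm{AND}(g_u,z_u)$ of agent 2. The gate $g_u$ implements the gate of $\varphi$ that outputs $u$, reading the $h$-gates of its input nodes. All new states have in-degree and out-degree at most two.

If the alarm is raised, every $z_u$ is on, so $h_u$ copies $g_u$ whenever $g_u$ is on or off. Assign $1$, $0$ or $\bot$ to $u$ according as $h_u$ is on, off or neither. This solves $\varphi$.

For a silent equilibrium, play 0 on the chain and at every $h_u$. At $g_u$, play 1 for NOT and NOR, and 0 for PURIFY. Each of these actions is optimal, so the extension is an equilibrium. The new values solve a linear system determined by $\varphi$ and $v(o,\pi)$. ∎

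**Proof of Lemma 4.** *States.* Take the bipartite incidence graph of the system. Add dummy vertices to the smaller side, and then dummy edges, to obtain a connected $(d+1)$-regular bipartite multigraph. By hypothesis there is a dummy edge $e$. By König's theorem the edges split into perfect matchings, so some perfect matching avoids $e$.

Contract each matched pair to a state, and orient every other edge from its constraint to its variable. The resulting connected multigraph has all in-degrees and out-degrees equal to $d$, so it has an Euler tour. Replace the arc $e$ by an arc from a new state $o$ to the head of $e$. Following the tour shows that every state is reachable from $o$. Now discard loops and repeated arcs. The variables of each constraint sit at its own state or at successors of that state.

*Agents.* Colour the constraints with $d^2+d+1$ colours so that constraints sharing a variable differ. Colour the states with $2d+1$ colours so that states joined by an arc differ. There are three kinds of agents.

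- Agents 1 and 2 are *writers*. At the state of a variable, each chooses a symbol from its list.
- There is an *auditor* for each state colour, active at the states of that colour.
- There is an *inspector* $(\chi,i)$ for each constraint colour $\chi$ and each $i\le|\Sigma|^{d+1}$. It is active at the state of each constraint of colour $\chi$ that has an $i$-th forbidden tuple.

Active auditors and inspectors either *pass* or *challenge*. Inactive ones have no choice. An outcome is *calm* if the writers agree and nobody challenges. At states without a variable, the writers have a single common action.

*Rewards and transitions.* Agent 1 receives 1 at $o$ if the outcome is not calm. The writers have no other rewards. An auditor receives 1 at a state where it is inactive if the outcome is not calm, and receives 0 in all other cases.

At the state of a variable $u$, inspector $(\chi,i)$ has *base reward* 1 if $u$ lies in a constraint of colour $\chi$ and agent 1 plays the entry for $u$ of its $i$-th forbidden tuple. All other base rewards are zero.

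Let $n$ be the number of agents and $\lambda=1/(2nd)$. Play ends except for the following transition probabilities, which add up when several agents challenge.

- A challenge by the auditor at $s$ adds probability $\lambda$ of moving to each successor.
- A challenge by an inspector at $s$, whose constraint has $k$ variables, adds probability $\lambda$ of moving to each other state that holds one of them. It also adds $\beta\lambda(b-k+\frac12)$ to the inspector's base reward. Here $b$ is its base reward at $s$ if $s$ holds a variable of the constraint, and $b=0$ otherwise.

Since $k\ge2$, rewards lie in $[-1,1]$. Play continues with probability at most $1/2$. So this is a monitor of degree $d$, and all values lie in $[-2,2]$.

By additivity, the advantages of challenging at $s$ are

$$\beta\lambda\sum_{t:\,s\to t}v^{\mathrm{aud}}(t,\pi)\qquad\text{and}\qquad\beta\lambda\Big(\sum_uY_u-k+\tfrac12\Big)\tag{4}$$

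for the auditor and for an inspector. The second sum runs over the variables of the constraint. The term $Y_u$ is the inspector's value at the state of $u$, or its expected base reward if that state is $s$.

*Part 2.* Let both writers play $w$ and let everyone pass. Play ends at once, so all values are zero except for the inspectors' base rewards, which depend only on the local symbol. The auditor's advantage in (4) is zero. An inspector's advantage is negative, because $w$ avoids its tuple. The writers are indifferent. This is a silent equilibrium.

*Part 1.* Put $\epsilon=\beta\lambda/(100(d+1))$ and $\xi=1/(40(d+1))$. Let $\rho_s$ be the probability that the outcome at $s$ is not calm. By hypothesis $\rho_o=v^1(o,\pi)<0.6$.

Suppose that $\rho_s\le0.6$ and $s\to t$. The auditor of $s$ passes with probability at least $0.4$. It is inactive at $t$ and its rewards are nonnegative, so its value at $t$ is at least $\rho_t$. By (1) and (4), $0.4\beta\lambda\rho_t\le\epsilon$, that is, $\rho_t\le\xi$. By reachability, $\rho_t\le\xi$ for all $t\ne o$.

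The writers randomize independently and agree with probability at least $1-\xi$. Hence, at the state of each variable $u$, agent 1 plays some symbol $w_u$ with probability at least $1-\xi$.

Suppose that $w$ contains a forbidden tuple, and consider its inspector. At the state of each variable of the tuple, the outcome is calm with symbol $w_u$ with probability at least $1-2\xi$, and the inspector's return is then exactly 1. Other outcomes give expected return at least $-2$. So $Y_u\ge1-6\xi$, and the advantage of challenging is at least

$$\beta\lambda\big(\tfrac12-6(d+1)\xi\big)=0.35\,\beta\lambda.$$

The inspector passes with probability at least $1-\xi$, which contradicts (1). Thus $w$ is a solution. ∎

**Proof of Lemma 5.** Two uniform perfect matchings form a Hamilton cycle with probability $1/M$. It therefore suffices to prove the lemma without the conditioning.

A *slot* is a pair consisting of a variable and a matching. We explore for $T=\lfloor\alpha M/(2d)\rfloor$ steps, maintaining a set of *open* slots. A slot closes when its edge is revealed. Deleted edges are revealed like the others.

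- If no slot is open, *restart*. Touch an untouched non-port, and open all its slots if it is blind.
- Otherwise reveal the edge of an open slot, and then, one at a time, the other $d$ edges of the constraint node reached. Touch their endpoints. Whenever an endpoint was untouched and is a blind non-port, open its other $d$ slots.

The constraint node reached is always new, since all edges of earlier nodes have been revealed. At most $\alpha M/2$ variables are ever touched. Each endpoint is uniform among the variables whose edge in the relevant matching is unrevealed, and these include all untouched variables. So it is an untouched non-port with probability at least $1-4\alpha$. Otherwise it closes at most one open slot.

In a step that is not a restart, the expected change in the number of open slots is therefore at least

$$-1+d\big((1-4\alpha)\eta d-4\alpha\big).$$

This is positive for small $\alpha$, because $\eta d^2>1$. A restart has expected change $\eta(d+1)>0$. The changes are bounded. By Azuma's inequality, with probability $1-e^{-\Omega(M)}$ there is no restart in the second half of the steps. In that case all slots used in the second half belong to one component of $B$.

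Since $d\ge2$, one of the $d$ further edges in each non-restart step lies outside the last matching and is not deleted. For large $M$, it reaches a new blind port of a given group with conditional probability at least $\eta\alpha/3$, and this port joins the component. Apply Azuma's inequality to these counts, treating restarts as successes. With probability $1-e^{-\Omega(M)}$, the component gains $\Omega(M)$ ports of each group during the second half. ∎

**Proof of Lemma 6.** Take a Boolean circuit of fan-out at most two, with AND, NOT and COPY gates, that recognizes the solutions of $\varphi$. Write one equation per gate and one that sets the output to 1. This gives a satisfiable simple set $\Psi_0$. We describe a transformation of simple sets and then iterate it.

Replace each variable by the sum of four shares. An equation $F$ expands to $c+\mu_1+\dots+\mu_T=0$, where $4\le T\le112$ and each monomial $\mu_i$ contains at most one share of each variable.

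The *gadget* of $F$ attaches to each share of each variable of $F$ a chain of $T$ new copies, linked by equalities. It also has new variables $s_1,\dots,s_T$, with $s_0=s_T$, and the equations

$$s_i+s_{i-1}=\mu_i+c\cdot\mathbf 1[i=1],\qquad i=1,\dots,T,$$

where $\mu_i$ is evaluated on the $i$-th copies. Summing these equations recovers $F$. Each gadget has fewer than 2000 equations, and the union of the gadgets is again simple.

To encode a solution, choose uniform shares with the correct sums, and an independent uniform $s_0$ in each gadget. Every $s_{i-1}$ is then uniform and independent of the shares. So the variables of any single gadget equation can be sampled from at most one share of each variable of $F$.

Given a set of exposed new equations, call $F$ exposed if its gadget has at least two of them. Suppose that we know the variables of the exposed old equations. We sample all their shares and the entire gadgets of the exposed equations. Any other variable lies in at most three gadgets, each with at most one exposed equation. At most three of its four shares are needed, and these are uniform. Thus we can sample the variables of all exposed new equations exactly.

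If new equations are exposed independently with probability at most $p\le p_0$, then old equations are exposed independently with probability at most $(2000p)^2\le p/2$.

Apply the transformation $\lceil\log_2(100|\Psi_0|)\rceil$ times to obtain $\Psi$, which has polynomial size. Let $w$ be the iterated encoding of a fixed solution of $\Psi_0$. With probability at least $0.99$, no equation of $\Psi_0$ is exposed. In that case the sampling above, applied level by level, needs no information about the solution. ∎

**Proof of Lemma 7.** At a block state $t$, both agents choose a bit and play ends. Agent 1 receives agent 2's bit. Agent 2 receives 1 if the bits agree and 0 otherwise. For a variable $x$, put

$$X_x=\sum_{t\in\text{block of }x}v^1(t,\pi)-\frac{k-1}2.$$

Consider the following inequalities:

- $v^2(t,\pi)\ge1$ for each block state $t$;
- $0\le X_x\le1$ for each variable $x$;
- $\sum_{x:b_x=0}X_x+\sum_{x:b_x=1}(1-X_x)\ge1$ for each equation and each assignment $b$ to its variables that violates it.

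Each has the form

$$\sum_{t\in T_1}v^j(t,\pi)-\sum_{t\in T_0}v^j(t,\pi)-\theta\le0,\tag{5}$$

where $|T_0|+|T_1|\le4k$ and $\theta$ is an integer with $|\theta|\le4k$. Each block state occurs in at most $51$ of them.

For each inequality, create a *check* state at which agent $j$ chooses a bit $a$ and the other agent receives $a$. With probability $\kappa$, action $a$ leads to the root of its own complete binary tree of depth $h=\lceil\log_2(4k)\rceil$. Otherwise play ends. Tree states have no choices or rewards, and move to a uniformly random child.

Each block state is the root of an inward binary tree of depth 6, whose other states move to their parent without reward. For each $t\in T_a$, connect a separate leaf of the tree of action $a$ to a separate leaf of the tree of $t$. Unused outward leaves end play.

Put $c=\kappa2^{-h}\beta^{h+8}$. At the check, agent $j$ receives $c\theta$ for action 0 and nothing for action 1. The advantage of action 1 is then $c$ times the left side of (5).

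The other agent's value at a check is within $0.01$ of the probability of action 1, so checks can serve as inputs to the gates of Lemma 3. Combine all checks in a tree of OR gates, inserting COPY gates so that controllers alternate. Let its root $o$ be a gate of agent 2. This is a monitor in $\mathcal G(2,2,2,\beta)$.

For part 2, play 0 at all checks and gates. All inequalities hold, so these actions are optimal. At block states agent 1 is indifferent and agent 2 already receives 1. This is a silent equilibrium.

For part 1, put $\epsilon=c/(1000k)$. If any check is on, then $o$ is on and the alarm is raised. So every check plays 0 with probability more than $0.01$. By (1), the left side of (5) is always at most $1/(10k)$.

In particular, the agents agree at each block state $t$ with probability at least $1-1/(10k)$. Agent 2 therefore plays some bit $b_t$ with at least this probability, and $|v^1(t,\pi)-b_t|\le1/(10k)$. After replacing each $v^1(t,\pi)$ by $b_t$, the left side of each inequality of agent 1 is an integer that is at most $(4k+1)/(10k)<1$. So these inequalities hold exactly, and the resulting $X$ is a Boolean solution of $\Psi$. ∎

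**Proof of Lemma 8.** Condition on an erased set of size $h$. Under $\nu_b$, a visible string with $(k-1)/2-j$ ones has probability $\binom h{j+b}\big/\binom k{(k-1)/2}$. There are at most $\binom{k-h}{\lfloor(k-h)/2\rfloor}$ such strings. By unimodality, $\sum_j\big|\binom hj-\binom h{j+1}\big|=2\binom h{\lfloor h/2\rfloor}$. For $0<h<k$, the conditional distance is therefore at most

$$\binom h{\lfloor h/2\rfloor}\binom{k-h}{\lfloor(k-h)/2\rfloor}\Big/\binom k{(k-1)/2}=O\!\left(\sqrt{\frac k{h(k-h)}}\right).$$

By Chebyshev's inequality, $\eta k/2\le h\le3k/4$ except with probability at most $4/(\eta k)$. The bound follows. ∎

**Proof of Lemma 9.** We combine a cluster-counting bound, familiar from minimum-distance decoding (Kovalev and Pryadko, 2013), with an induction in the style of iterative compression (Reed et al., 2004).

There are at most $N(eD)^t$ connected sets of $t$ variables. Each has at least a third of its variables in $B$ with probability at most $2^t\eta^{t/3}\le(2eD)^{-t}$. So, except with probability $N\sum_{t\ge\Lambda}2^{-t}\le0.1$, every connected set with at least a third of its variables in $B$ has size less than $\Lambda$. Assume this, and let $w$ be a solution that agrees with $u_0$ outside $B$.

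We show by induction that $u_i$ is a closest assignment to $u_0$ among all those satisfying $C_1,\dots,C_i$. This is immediate if $u_{i-1}$ satisfies $C_i$. Otherwise let $u'$ be a closest assignment satisfying $C_1,\dots,C_i$. Let $Z$ consist of $B$ and all variables where $u_{i-1}$ or $u'$ differs from $u_0$.

Let $K$ be a component of $Z$. Replace $u'$ by $w$ on $K$. Every constraint meeting $K$ now sees $w$, and the other constraints are unchanged. By optimality, $u'$ differs from $u_0$ on at most $|B\cap K|$ variables of $K$. The same holds for $u_{i-1}$. Hence $|K|\le3|B\cap K|$, and so $|K|<\Lambda$.

The constraint $C_i$ meets exactly one component $K$ of $Z$. The assignment equal to $u_{i-1}$ on $K$ and to $u'$ elsewhere satisfies $C_1,\dots,C_{i-1}$. By the optimality of $u_{i-1}$, it follows that $u_{i-1}$ is at least as close to $u_0$ as $u'$ is outside $K$. The assignment equal to $u'$ on $K$ and to $u_{i-1}$ elsewhere satisfies $C_1,\dots,C_i$, and is therefore optimal.

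Algorithm 2 examines this assignment, which completes the induction. Each iteration examines at most $\Lambda N(eD|\Sigma|)^\Lambda=N^{O(1)}$ candidates. ∎
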